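# Equivalence Properties under Unknown Cryptographic Flaws: Undecidability and the Bounded-Depth Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symbolic proof of a privacy property is relative to a rewriting system, and one more rule for the attacker may invalidate it. We ask whether a property survives *every* addition of rules that respects given assumptions on the primitives, the assumptions being process equivalences themselves. We work with bounded processes and constructor-destructor subterm convergent systems. Each added rule, called a flaw, is a subterm rule with its own new destructor. We show that the problem is undecidable, already for a fixed base system of three rules. It becomes decidable when the depth of the flaws is bounded, although their number and arities are not. Each property then has a computable finite family of obstructions that characterises the sets of flaws breaking it. For every fixed positive depth the problem is $\mathsf{coNEXP}^{\mathsf{NP}}$ complete. The results cover trace inclusion, trace equivalence, simulation, similarity and labelled bisimilarity.

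**Keywords:** security protocols, process equivalences, cryptographic assumptions, complexity

## 1 Introduction

In symbolic models of security protocols, privacy is expressed as an equivalence between two processes, and the abilities of the attacker are given by rewrite rules. Cheval, Kremer and Rakotonirina [CKR24] proved that the usual equivalences are coNEXP complete for bounded processes and constructor-destructor subterm convergent systems. Their procedure, implemented for trace equivalence in DeepSec, takes the rewriting system as an input.

A positive verdict depends on all the rules that the user did *not* write. Their running example, the Private Authentication protocol, shows this well. It tolerates the first of the following rules and is broken by the second:

$$\mathsf{test\_aenc}(\mathsf{aenc}(x,y,\mathsf{pk}(z)))\to\mathsf{ok}\qquad\qquad \mathsf{get\_key}(\mathsf{aenc}(x,y,\mathsf{pk}(z)))\to\mathsf{pk}(z).$$

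Infinitely many other rules could be tried: recognising two ciphertexts with the same randomness, extracting a key from a key cycle of length seven, and so on. Some matter only in combination. Others are ruled out by what is assumed of the primitive, for instance that encryption hides the plaintext. Such an assumption is a game, and a bounded game is again an equivalence between two processes. This suggests treating the rewriting system as the unknown:

> *Given some equivalences as assumptions and one as a goal, does the goal hold for every set of additional rules under which the assumptions hold?*

We call this problem *entailment*. A counterexample to entailment is a model of the primitives that meets the specification and breaks the protocol.

### Contributions

Throughout, processes are bounded and the base system is constructor-destructor subterm convergent. A *flaw* is one additional subterm rule for a destructor of its own. We prove:

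1. a finite obstruction theorem: for each property and each bound on the depth of flaws, finitely many computable sets of flaws account for all the sets that break the property;
2. decidability of entailment for flaws of bounded depth, with its exact complexity for each fixed positive depth;
3. undecidability of entailment without a depth bound, and decidability when the goal has no inputs.

| Additional attacker rules | Complexity |
|---|---|
| given in the input [CKR24] | coNEXP complete |
| all sets of flaws of depth at most $d$, for fixed $d\ge1$ | $\mathsf{coNEXP}^{\mathsf{NP}}$ complete |
| all sets of flaws, goal without inputs | decidable |
| all sets of flaws | undecidable ($\Pi^0_1$ complete) |

**Table 1.** Equivalence (first line) and entailment.

**Decision procedure.** The two rules above have depth 2, and tests for symmetric key cycles of any length have depth 1. A depth bound thus leaves infinitely many flaws. The difficulty is to shrink a flaw so that it still breaks the goal and does not start breaking an assumption. We use four operations that never add power to the attacker, and show that they suffice to bound the arity.

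**Complexity.** A counterexample may need exponentially many flaws. The attack size bound of [CKR24] is exponential in the rewriting system, so using it would cost a further exponential. We prove a bound that is polynomial in the rules used only by the attacker.

### Related Work

The decision problems surveyed in [CKR20] concern one rewriting system, fixed or given. Weaknesses of signatures and hash functions have been modelled by hand in [JCCS19, CCD+23], and the latter explores a finite lattice of such weaknesses automatically. Mittal and Thakkar [MT26] compute weakest assumptions for trace properties, over a finite set of candidate assumptions on keys, values and channels. In our setting no list of candidates is supplied.

The idea of an attacker who may do anything that the assumptions do not forbid is due to Bana and Comon-Lundh [BC14]. They use first-order axioms and obtain computational guarantees, and Koutsos [K21] proved decidability for one fixed set of such axioms. We allow arbitrary bounded games as assumptions, and our guarantees are symbolic. To our knowledge this entailment problem has not been studied.

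Several of our tools adapt known ones. Dictionaries are a ground counterpart of the knowledge bases and uniform solutions of [CKR24], and elementary tests follow Abadi and Cortier [AC06]. Shrinking an attack by replacing the subterms that nobody inspects goes back to Rusinowitch and Turuani [RT03]. Our hardness proof reuses the encodings of choice, circuits and valuations of [CKR24], and their comparison of a process with the same process plus one branch.

### Article Outline

Section 2 presents the model and states the results. Section 3 puts attacks in a normal form, from which Section 4 derives the obstructions and the decision procedure. Section 5 proves the complexity bounds and undecidability.

## 2 Model

### 2.1 Messages and cryptography

We use the model of [CKR24]. There are infinitely many public *constants*, infinitely many private *names*, and finitely many *constructors* and *destructors* of positive arity. A *value* is a ground term without destructors. It is *public* if it contains no name. Variables, constants and names have depth 0, and $f(t_1,\dots,t_k)$ has depth one more than its deepest argument.

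A *theory* $\mathcal R$ is a finite convergent set of rules $g(\ell_1,\dots,\ell_k)\to r$. Here $g$ is a destructor, the $\ell_i$ are built from constructors, constants and variables, and $r$ is a subterm of some $\ell_i$ or a public value. A ground term $u$ is evaluated bottom-up to a value $[\![u]\!]$, which is undefined if some destructor application matches no rule.

A *frame* $\Phi$ maps axioms $\mathsf{ax}_1,\dots,\mathsf{ax}_j$ to values, its *messages*. A *recipe* is a term over function symbols, constants and axioms. The set of *deducible* values $[\![\xi\Phi]\!]$, for $\xi$ a recipe, is written $D(\Phi)$. An equation $\xi=\zeta$ between recipes *holds* in $\Phi$ if both sides are defined and have the same value. Two frames with the same domain are *statically equivalent*, written $\Phi\sim\Psi$, if the same equations hold in them.

### 2.2 Protocols and security properties

Processes are given by

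$$P,Q::=0\ \mid\ (P\,|\,Q)\ \mid\ \mathsf{if}\ u=v\ \mathsf{then}\ P\ \mathsf{else}\ Q\ \mid\ \overline u\langle v\rangle.P\ \mid\ u(x).P$$

with pairwise distinct bound variables. We write a *state* as $(\mathcal P,\sigma,\Phi)$: a multiset of subprocesses, the values of the variables bound so far, and a frame. A closed process $P$ stands for $(\{P\},\emptyset,\emptyset)$. The transitions are as follows.

- With label $\xi(\zeta)$, an input $u(x)$ such that $[\![u\sigma]\!]=[\![\xi\Phi]\!]$ binds $x$ to $[\![\zeta\Phi]\!]$.
- With label $\overline\xi\langle\mathsf{ax}\rangle$, an output $\overline u\langle v\rangle$ such that $[\![u\sigma]\!]=[\![\xi\Phi]\!]$ appends $[\![v\sigma]\!]$ to the frame.
- With the silent label $\tau$, a parallel composition is split, or a value passes from an output to an input on an equal channel, or a conditional is resolved.

Inputs and outputs require all the values involved to be defined. A conditional takes its first branch exactly when both terms are defined and equal.

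An *$\alpha$-answer* of a state is a state reached from it by $\tau^*\alpha\tau^*$, or by $\tau^*$ if $\alpha=\tau$. *Trace inclusion* of $P$ in $Q$ means that each run of $P$ is matched by a run of $Q$ with the same visible labels and a statically equivalent final frame. A *simulation* relates only states with statically equivalent frames, and matches each $\alpha$-transition on the left by a related $\alpha$-answer on the right. The *simulation preorder* is the largest simulation, and *bisimilarity* is the largest symmetric one. *Trace equivalence* and *similarity* require the respective preorder in both directions.

A *query* is a statement $P\bowtie Q$, where $P,Q$ are closed and $\bowtie$ is one of these five relations. Bisimilarity implies all five, and all five imply trace inclusion.

### 2.3 Flaws and decision problems

Fix a theory $\mathcal R$ with its signature. Processes always use this signature only.

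**Definition 2.1 (flaw).** A *flaw* is a rule $g(\ell_1,\dots,\ell_k)\to r$ where $g$ is a new destructor, the $\ell_i$ are built from the given constructors, constants and variables, and $r$ is a subterm of some $\ell_i$ or the constant $\mathsf{ok}$. Its *depth* is the largest depth of an $\ell_i$. Sets of flaws are finite and have pairwise distinct head symbols, whose choice is immaterial.

If $E$ is a set of flaws, then $\mathcal R\cup E$ is again a theory. We say that $E$ *breaks* a query if the query is false in $\mathcal R\cup E$.

**Definition 2.2 (entailment).** Let $\mathcal A$ be a finite set of queries and $G$ a query. We write $\mathcal A\models G$ if every set of flaws that breaks $G$ also breaks a member of $\mathcal A$. We write $\mathcal A\models_d G$ if this is true of all sets of flaws of depth at most $d$.

**Example 2.3.** Let $H(t)=\overline c\langle\mathsf{pk}(k)\rangle.\,c(x).\,\overline c\langle\mathsf{aenc}(t,k',\mathsf{pk}(k))\rangle$, with names $k,k'$. The trace equivalence of $H(x)$ and $H(\mathsf{ok})$ says that encryption hides the plaintext. It survives $\mathsf{get\_key}$, which only returns a key already known. It therefore does not entail the privacy of Private Authentication, even at depth 2.

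The problem **Entailment** is the following, and **Entailment$_d$** is its analogue for $\models_d$.

▷ *Input:* a theory $\mathcal R$, a finite set of queries $\mathcal A$, a query $G$.

▷ *Question:* does $\mathcal A\models G$ hold?

Terms are represented as DAGs. We write $n$ for the size of the input, including the arities of the signature.

**Definition 2.4 (minor).** A *minor* of a flaw $g(\ell_1,\dots,\ell_k)\to r$ is obtained by a sequence of the following operations, each of which must yield a flaw.

- *Mute:* replace $r$ by $\mathsf{ok}$.
- *Split:* replace an argument $f(p_1,\dots,p_j)$ by the arguments $p_1,\dots,p_j$.
- *Merge:* apply a most general unifier of two arguments to the rule, and delete one of the two.
- *Drop:* delete an argument that is a constant, or a variable with no other occurrence in the rule.

### 2.4 Main results

**Theorem 2.5 (finite obstructions).** Given $\mathcal R$, $G$ and $d$, one can compute a finite family $\mathcal O$ of sets of flaws of depth at most $d$ with the following property. A set $E$ of flaws of depth at most $d$ breaks $G$ iff there are $O\in\mathcal O$ and a permutation $\rho$ of the constants, fixing $\mathsf{ok}$ and those of $\mathcal R$ and $G$, such that each flaw of $\rho O$ is a minor of a flaw of $E$.

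**Theorem 2.6 (bounded depth).** The relation $\mathcal A\models_d G$ is decidable, with $d$ part of the input. For each fixed $d\ge1$, Entailment$_d$ is $\mathsf{coNEXP}^{\mathsf{NP}}$ complete. Hardness holds for a fixed theory and a single assumption.

**Theorem 2.7 (unbounded depth).** Entailment is $\Pi^0_1$ complete, even for a fixed theory of three rules, two assumptions, and processes without parallel composition. It is decidable for goals whose processes contain no input instruction.

Both lower bounds hold whichever of the five relations are used in the queries.

## 3 Structure of attacks

In this section we fix a query $P\bowtie Q$ and a set of flaws $E$, and work in $\mathcal R\cup E$. The bounds we obtain depend on $n$ and not on $E$. *Reachable* means reachable from $P$ or $Q$.

### 3.1 Attack trees

One notion of witness serves for all five relations.

**Definition 3.1 (attack).** An *attack* is a finite tree in which each node $v$ carries a state $A_v$, a set of states $\mathcal B_v$ and a transition $A_v\xrightarrow{\alpha_v}A'_v$. At the root, $(A_v,\mathcal B_v)$ is $(P,\{Q\})$, or possibly $(Q,\{P\})$ if $\bowtie$ is symmetric. Every $\alpha_v$-answer $B'$ of a member of $\mathcal B_v$ is treated in one of three ways:

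1. it is *refuted*: the node records an equation that holds in exactly one of the frames of $A'_v$ and $B'$;
2. some child $w$ has $A_w=A'_v$ and $B'\in\mathcal B_w$;
3. for bisimilarity only, some child $w$ has $A_w=B'$ and $\mathcal B_w=\{A'_v\}$.

For the two trace relations, each node has at most one child. The *states of the attack* are, for each $v$, the states $A_v$ and $A'_v$ and all $\tau$-answers and $\alpha_v$-answers of members of $\mathcal B_v$. They are counted once per node.

**Lemma 3.2 (characterisation by attacks).** The query is false iff it has an attack. It then has one with at most $N=n^{O(n^2)}$ states, all reachable, in which the frames of $A_v$ and of the members of $\mathcal B_v$ are statically equivalent for each $v$.

*Proof.* Consider an attack for a trace relation, and the run formed by its transitions. A run of the other process with the same visible labels splits into successive answers. One of them is refuted, and the refuting equation still separates the final frames. For the other relations, induction from the leaves shows that no member of $\mathcal B_v$ simulates $A_v$ (respectively, is bisimilar to it).

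Conversely, suppose that the query is false. For a trace relation, follow an unmatched run, refute the statically inequivalent answers, and pass the others to the unique child. For the other relations, choose a transition none of whose answers is related to its target. Refute the statically inequivalent answers, and give each other answer a child of its own.

Each node consumes an instruction, so the depth is at most $n$. A state has $n^{O(n)}$ answers for a given label, which gives the bound. ∎

### 3.2 The key tool: dictionaries

Suppose that a destructor application succeeds. Let $g(\ell_1,\dots,\ell_k)\to r$ be the first matching rule in some fixed order, and $\mu$ the matching substitution. The *footprint* of the application is the set of values $p\mu$, for $p$ a non-variable subterm of $\ell_1,\dots,\ell_k$ or $r$.

For a reachable state $B=(\mathcal P,\sigma,\Phi)$ we define a set $H(B)$ of *honest values*. Consider each non-variable subterm $u$ of a term of the initial process such that $u\sigma$ is ground and $[\![u\sigma]\!]$ is defined. If the root of $u$ is a destructor, put the footprint of this root application in $H(B)$. Otherwise put $[\![u\sigma]\!]$ in $H(B)$. Processes use only $\mathcal R$, so $|H(B)|\le n^2$.

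**Lemma 3.3 (origin of subterms).** For $B$ as above, $H(B)\cup D(\Phi)$ contains all subterms of the values of $\sigma$, of the messages of $\Phi$, and of the defined values $[\![u\sigma]\!]$ of process terms $u$.

*Proof.* The third claim follows from the first by induction on $u$, since a destructor returns a subterm of an argument or a public value.

We prove the first two along a run, noting that $H(B)$ and $D(\Phi)$ only grow. Outputs and internal communications transmit values covered by the third claim. An input receives a deducible value. By induction on its recipe, each of its subterms is deducible or is a subterm of $\Phi$. ∎

**Definition 3.4 (dictionary).** A *partial dictionary* for $\Phi$ is a set of recipes that contains all public values, is closed under subrecipes, and on which $\xi\mapsto[\![\xi\Phi]\!]$ is defined and injective. It is a *dictionary* if the image of this map is $D(\Phi)$. Its *entries* are the members that are axioms or have a destructor at the root.

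Statically equivalent frames have the same dictionaries.

**Lemma 3.5 (values of entries).** The value of an entry of a partial dictionary for $\Phi$ is a subterm of $\Phi$.

*Proof.* We prove this by induction on a member $\xi$, together with the claim that each subterm of $[\![\xi\Phi]\!]$ is a subterm of $\Phi$ or the value of a subrecipe of $\xi$. Only the case of a destructor at the root needs an argument. By injectivity, the result is neither public nor the value of a strict subrecipe. It is thus a subterm of the value of an argument, and by the induction hypothesis a subterm of $\Phi$. ∎

**Lemma 3.6 (coherent dictionaries).** Each reachable frame $\Phi$ can be given a dictionary $\mathcal D_\Phi$ with at most $n^3$ entries, so that $\mathcal D_\Phi=\mathcal D_\Psi$ when $\Phi\sim\Psi$, and $\mathcal D_\Phi\subseteq\mathcal D_{\Phi'}$ when $\Phi$ is a prefix of $\Phi'$.

*Proof.* We use induction on the length. The empty frame gets the set of public values.

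In each equivalence class of reachable frames of the next length, choose a frame $\Phi'$, produced by an output from a reachable state $B$ with frame $\Phi$. Extend $\mathcal D_\Phi$ to a maximal partial dictionary for $\Phi'$. This is a dictionary. Otherwise, take a smallest recipe whose value is missing and replace its arguments by members with the same values; the result could be added.

By Lemmas 3.5 and 3.3, the new entries have distinct values in $H(B)$, so there are at most $n^2$ of them. Assign this dictionary to the whole class. This respects prefixes, because equivalent frames have equivalent prefixes. Finally, frames have length at most $n$. ∎

### 3.3 Normal attacks

An *elementary test* of $\Phi$ against $\Psi$ is an equation $\xi=\zeta$ such that:

- it holds in $\Phi$ and not in $\Psi$;
- $\zeta\in\mathcal D_\Phi$;
- all strict subrecipes of $\xi$ and $\zeta$ belong to $\mathcal D_\Phi$ and are defined in $\Psi$.

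**Lemma 3.7 (elementary tests).** If two reachable frames with the same domain are not statically equivalent, there is an elementary test of one against the other.

*Proof.* Name the frames so that some equation holds in $\Phi$ and not in $\Psi$. If a member of $\mathcal D_\Phi$ is undefined in $\Psi$, take a smallest one $\xi$ and the test $\xi=\xi$.

Otherwise, for $\xi$ defined in $\Phi$, let $\hat\xi\in\mathcal D_\Phi$ have the same value. If all equations $\xi=\hat\xi$ held in $\Psi$, so would every equation holding in $\Phi$. Take a smallest $\xi$ for which $\xi=\hat\xi$ fails in $\Psi$. Its arguments satisfy $\xi_i=\hat\xi_i$ in both frames. Replacing each $\xi_i$ by $\hat\xi_i$ on the left gives the test. ∎

An attack is *normal* if it is as in Lemma 3.2, the recipes of each $\alpha_v$ belong to the dictionary of the frame of $A_v$, and all refutations are elementary tests.

Every false query has a normal attack. Indeed, replacing a recipe of $\alpha_v$ by its dictionary representative changes its value in none of the frames of $A_v$ and $\mathcal B_v$, since these are statically equivalent. Refutations are supplied by Lemma 3.7.

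An *application* of a normal attack is a pair $(\xi,\Phi)$, where $\Phi$ is the frame of one of its states, $\xi$ has a destructor at the root, and either $\xi$ is an entry of $\mathcal D_\Phi$ or it is the left side of a recorded elementary test of $\Phi$. There are at most

$$M=N(n^3+1)$$

applications.

## 4 Generation of the obstructions

### 4.1 Soundness of minors

**Lemma 4.1 (minors add no power).** If each flaw of $F$ is a minor of a flaw of $E$, then every query broken by $F$ is broken by $E$.

*Proof.* We first show that adding a flaw $g'$, obtained from an available flaw $g$ by one operation, changes neither deducibility nor static equivalence. For split, merge and drop, $g'$ abbreviates respectively

$$g(\dots,f(x_1,\dots,x_j),\dots),\qquad g(\dots,x,\dots,x,\dots),\qquad g(\dots,a,\dots)$$

for a suitable constant $a$. For mute, translate a recipe by replacing each $g'(\vec\xi)$ with $\mathsf{ok}$, innermost first, and recording $g(\vec\xi)$. In any frame, the recipe is defined iff its translation and all recorded recipes are, and the values then agree. Each equation therefore amounts to a finite conjunction of equations without $g'$.

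Hence $E$ extends to a set $E'\supseteq F$ with the same deducibility and static equivalence as $E$. An attack under $F$ is an attack under $E'$, so there is one under $E'$ as in Lemma 3.2.

In each $\alpha_v$, substitute recipes over $\mathcal R\cup E$ that have the same values in the frame of $A_v$. By static equivalence they have the same values in the frames of $\mathcal B_v$ too. Replace each refutation by one over $\mathcal R\cup E$. This is an attack under $E$. ∎

### 4.2 Bounding the number and the arity of flaws

Let $p=(n+1)^d$, which bounds the number of positions of depth at most $d$ in a value. Let $K=(p+1)\,n^3\,2^p+1$.

**Proposition 4.2 (small minors).** Suppose that $E$ breaks $G$, and that either all flaws of $E$ or all messages of reachable frames have depth at most $d$. Then $G$ is broken by a set of at most $M$ minors of flaws of $E$, each of depth at most $d$ and arity at most $K$.

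*Proof.* Take a normal attack. Consider an application $(\xi,\Phi)$ with $\xi=g(\xi_1,\dots,\xi_k)$, where $g(\ell_1,\dots,\ell_k)\to r$ is a flaw. We transform the rule and its list of recipes together, in three phases.

▷ *Phase 1.* While some $\ell_i$ and its recipe $\xi_i$ both have a constructor at the root, split $\ell_i$ and replace $\xi_i$ by its arguments. The two constructors agree, since the application succeeds in $\Phi$. If $r=\ell_i$, mute the rule before splitting.

▷ *Phase 2.* The *shape* of a term is obtained by replacing all its variables with one placeholder. While two arguments have the same recipe and the same shape, merge them. Their unifier only identifies variables, so shapes and depths are unchanged. (Merging arguments of different shapes could increase the depth.)

▷ *Phase 3.* Drop arguments, with their recipes, as long as possible. Note that the recipe of a constant argument is that constant.

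Let $\xi'$ be the resulting application. Its arguments are strict subrecipes of $\xi$, hence members of $\mathcal D_\Phi$. Each step preserves the following property.

> (∗) In every frame where the strict subrecipes of $\xi$ are defined, $\xi'$ is defined iff $\xi$ is. Unless the rule was muted, their values agree.

*Bounds.* Call an argument *compound* if it has positive depth. After Phase 1, the recipe of a compound argument is an entry, so the argument matches a subterm of $\Phi$ by Lemma 3.5. Under either hypothesis its depth is thus at most $d$.

A shape of depth at most $d$ that matches a given value is determined by the positions of its placeholders. After Phase 2 there are therefore at most $n^32^p$ compound arguments, containing at most $p\,n^32^p$ variables. Two identical arguments would have the same value in $\Phi$, hence the same recipe, and would have been merged.

After Phase 3, an argument that is not compound is a variable of a compound argument, or equals $r$, or is the only argument. The arity is at most $K$.

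*The muted case.* If the rule was muted, then $\xi$ has a strict subrecipe $\eta$ such that $\xi=\eta$ holds wherever $\xi$ is defined. By injectivity, $\xi\notin\mathcal D_\Phi$. So $\xi$ is the left side of a test of $\Phi$ against some $\Psi$, and the right side is $\eta$. As the test fails in $\Psi$, the recipe $\xi$ is undefined there. By (∗), we may replace this test by $\xi'=\mathsf{ok}$.

*The new attack.* For each entry headed by a flaw, choose one frame in which it forms an application, and replace the entry throughout, recursively, by the corresponding $\xi'$. Treat the left sides of the remaining tests in the same way.

The recipes of a label are defined in all frames where they are used. The strict subrecipes of a test are defined in both of its frames. By induction and (∗), all labels keep their values and all refutations remain valid. We obtain an attack that uses only $\mathcal R$ and at most $M$ minors within the stated bounds. ∎

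### 4.3 All in all: the decision procedure

Let $C$ be a finite set of constants containing $\mathsf{ok}$ and those of $\mathcal R$ and $G$. Permuting the constants outside $C$ does not change whether a set of flaws breaks $G$.

Up to such permutations and renaming of variables, there are finitely many sets of at most $M$ flaws of depth at most $d$ and arity at most $K$. They can be listed. Let $\mathcal O_C$ consist of those that break $G$. This family is computable, because queries are decidable in each theory, by [CKR24] or by Proposition 5.1 below.

*Proof of Theorem 2.5.* Take $\mathcal O=\mathcal O_C$ for the smallest $C$. One direction is Proposition 4.2, and the other is Lemma 4.1. ∎

**Corollary 4.3 (decidability).** If $C$ also contains the constants of $\mathcal A$, then $\mathcal A\models_dG$ iff each $O\in\mathcal O_C$ breaks a member of $\mathcal A$. If $G$ contains no input instruction, then $\mathcal A\models G$ iff $\mathcal A\models_dG$, for a computable $d$.

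*Proof.* The condition on $\mathcal O_C$ is clearly necessary. Conversely, suppose that $E$ has depth at most $d$ and breaks $G$ but no assumption. The minors given by Proposition 4.2 break $G$, and they break no assumption by Lemma 4.1. A permutation fixing $C$ takes them to a member of $\mathcal O_C$ with the same two properties.

If $G$ has no inputs, its output terms are ground and their values do not depend on $E$. Let $d$ bound the depths of these values. The same argument then applies to every $E$, using the second hypothesis of Proposition 4.2. ∎

## 5 Complexity and undecidability

### 5.1 Bounding the size of attacks

A normal attack has few destructor applications, but it may contain very large terms built with constructors. We replace their uninspected parts with constants.

**Proposition 5.1 (polynomial dependence on the flaws).** The fact that $E$ breaks a query can be verified in nondeterministic time $2^{\mathrm{poly}(n)}\cdot\mathrm{poly}(|E|)$.

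*Proof.* Take a normal attack. We *pin* the following recipes:

- for each of its states $B$, with frame $\Phi$, the entries of $\mathcal D_\Phi$ and the members of $\mathcal D_\Phi$ whose value in $\Phi$ lies in $H(B)$;
- for each application $(\xi,\Phi)$, the members of $\mathcal D_\Phi$ whose value in $\Phi$ lies in the footprint of the root of $\xi$, evaluated in $\Phi$;
- the right side of each recorded test.

Their number is polynomial in $N+n+|E|$. A dictionary member is *cut* if it is neither pinned nor a constant. Introduce a new constant $c_\xi$ for each cut recipe $\xi$. Only finitely many will be used, and they can be renamed to unused ordinary constants at the end.

For a dictionary member $\xi$, let $\xi^*$ be obtained by replacing each outermost cut subrecipe $\eta$, possibly $\xi$ itself, with $c_\eta$. For each frame $\Phi$ of the attack, define two maps on values:

- $\delta_\Phi$ replaces each outermost subterm that is the value of a cut $\eta\in\mathcal D_\Phi$ with $c_\eta$;
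- $\gamma_\Phi$ replaces $c_\eta$ with $[\![\eta\Phi]\!]$ whenever the latter is defined.

Then $\gamma_\Phi\delta_\Phi$ is the identity on the original values, so $\delta_\Phi$ is injective. We use two facts.

(a) If $[\![u]\!]$ is defined, then $[\![\gamma_\Phi u]\!]=\gamma_\Phi[\![u]\!]$. Indeed, the new constants occur in no rule.

(b) Suppose that $g(\vec t)$ evaluates to $t$, and that its footprint contains no value of a cut member of $\mathcal D_\Phi$. Then $g(\delta_\Phi\vec t)$ evaluates to $\delta_\Phi t$. Indeed, if $\mu$ is the matching substitution, the same rule matches with $\delta_\Phi\circ\mu$.

For a state $B=(\mathcal P,\sigma,\Phi)$ of the attack, let $B^*=(\mathcal P,\sigma^*,\Phi^*)$ be obtained by applying $\delta_\Phi$ to $\sigma$ and $\Phi$. For process terms $u$ and for $\xi\in\mathcal D_\Phi$, we claim that

$$[\![u\sigma^*]\!]=\delta_\Phi[\![u\sigma]\!],\qquad\qquad[\![\xi^*\Phi^*]\!]=\delta_\Phi[\![\xi\Phi]\!],\tag{1}$$

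where the two sides of the first equality are defined or undefined together.

If $[\![u\sigma]\!]$ is defined, the first equality follows by induction on $u$ and by (b), because no member of $H(B)$ is the value of a cut member of $\mathcal D_\Phi$. If $[\![u\sigma^*]\!]$ is defined, so is $[\![u\sigma]\!]$, by (a).

The second equality is an induction on $\xi$. It is immediate for cut recipes, constants and axioms. For a pinned recipe headed by a constructor, injectivity shows that its value is not that of a cut member. For a destructor, use (b).

▷ *Transitions.* Replace each state $B$ by $B^*$ and each recipe $\xi$ of a label by $\xi^*$. Consider an output from $B$ to $B'$ in the attack, with frames $\Phi$ and $\Phi'$. By Lemma 3.3, each subterm of $\sigma$ or $\Phi'$ lies in $D(\Phi)$ or in $H(B)=H(B')$. In the first case it has the same recipe in both dictionaries. In the second it has a cut recipe in neither. So $\delta_\Phi$ and $\delta_{\Phi'}$ agree on $\sigma$ and $\Phi'$.

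Together with (1) and the injectivity of $\delta_\Phi$, this shows that the transition of each node is preserved. It also shows that, for $B\in\mathcal B_v$, the $\alpha_v^*$-answers of $B^*$ are exactly the images of the $\alpha_v$-answers of $B$.

▷ *Refutations.* Let $\xi=\zeta$ be a recorded test of $\Phi$ against $\Psi$. Let $\xi^\circ$ keep the root of $\xi$ and apply $*$ to its arguments. The equation $\xi^\circ=\zeta^*$ holds in $\Phi^*$ by (1). For a destructor at the root we use (b), and for a constructor we use that $\zeta$ is pinned.

Suppose that it also held in $\Psi^*$. Each $c_\eta$ in it stands for a strict subrecipe $\eta$ of $\xi$ or $\zeta$, and $\eta$ is defined in $\Psi$. Applying $\gamma_\Psi$ and (a) would show that $\xi=\zeta$ holds in $\Psi$, a contradiction.

We have thus obtained an attack. Each of its non-constant subrecipes is the image of a pinned recipe or the left side of a test, so the total DAG size of its recipes is polynomial in $N+n+|E|$. The algorithm guesses such an attack, enumerates the answers at each node, and checks Definition 3.1. Evaluation and matching on DAGs take polynomial time. ∎

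### 5.2 Complexity upper bound

Fix $d$. Then $M$ and $K$ are at most $2^{\mathrm{poly}(n)}$, so the members of $\mathcal O_C$ have exponential size. To verify that $\mathcal A\not\models_dG$, guess such a set $O$ and verify that it breaks $G$, using Proposition 5.1. By the same proposition, whether $O$ breaks an assumption is an NP question on an exponentially padded input. One oracle call settles it. By Corollary 4.3, Entailment$_d$ is in $\mathsf{coNEXP}^{\mathsf{NP}}$.

### 5.3 Tools for the lower bounds

We write frames as tuples. The next two lemmas hold in every theory.

**Lemma 5.2 (hybrid step).** Let $\Phi\sim\Psi$. Let $C_1,\dots,C_j$ be built from axioms, constructors, constants, and names occurring in neither frame. Then $(C_1\Phi,\dots,C_j\Phi)\sim(C_1\Psi,\dots,C_j\Psi)$.

*Proof.* Given an equation, exchange the names of the $C_i$ with constants that occur nowhere else. Evaluation commutes with this exchange, and the $C_i$ become recipes. ∎

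A *context* is a recipe without destructors. A frame is *sealed* if its messages are pairwise distinct and each has a name as an immediate subterm.

**Lemma 5.3 (sealed frames).** Let $\Phi,\Psi$ be sealed frames with the same domain. Suppose that for each destructor $g$ and all contexts $\vec C$, either $g(\vec C)$ is undefined in both frames, or $g(\vec C)=C$ holds in both for some context $C$. Then $\Phi\sim\Psi$.

*Proof.* No context evaluates to a name, so a message is never the value of a context headed by a constructor. It follows that distinct contexts have distinct values in either frame. By induction, each recipe is undefined in both frames or equal to the same context in both. ∎

### 5.4 Hardness at bounded depth

We reduce from the following $\mathsf{NEXP}^{\mathsf{NP}}$ complete problem.

▷ *Input:* a circuit that maps each $j\in\{0,1\}^q$ to the $j$th clause of a 3-CNF $\varphi$ over variables $u_i,v_i$, for $i\in\{0,1\}^q$.

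▷ *Question:* is there a valuation $U$ of the $u_i$ such that $\varphi(U,\cdot)$ is unsatisfiable?

For hardness, write membership in a $\mathsf{NEXP}^{\mathsf{NP}}$ language as "for some $U$, no $V$ is accepted", with exponentially long $U,V$ and an exponential-time verifier. Then take the succinct Cook–Levin formula of the verifier, as in [PY86].

**Term algebra.** The theory has pairs, a ternary constructor $\mathsf e$, and the rules $\mathsf{sel}(\langle x,y\rangle,0)\to x$ and $\mathsf{sel}(\langle x,y\rangle,1)\to y$.

Let $m=q+2$. The literal "$u_i=b$" is coded by the word $1bi\in\{0,1\}^m$, and the word $0^m$ is called *blank*. The *token* of a word $w\in\{0,1\}^m$ is the frame

$$T_w=\big(\mathsf e(w_1,k_0,k_1),\ \mathsf e(w_2,k_1,k_2),\ \dots,\ \mathsf e(w_m,k_{m-1},k_m)\big)$$

with distinct names $k_0,\dots,k_m$. A set of flaws *reveals* $w$ if it makes $T_w\not\sim T_{0^m}$.

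**Lemma 5.4 (prescribing the revealed words).** For each set $W$ of non-blank words, the following flaws of depth 1 reveal exactly $W$:

$$E_W=\{\,g_w(\mathsf e(w_1,x_0,x_1),\dots,\mathsf e(w_m,x_{m-1},x_m))\to\mathsf{ok}\ :\ w\in W\,\}.$$

*Proof.* Suppose that $g_w(C_1,\dots,C_m)$ succeeds in a token, for contexts $C_i$. The last two arguments of the value of $C_i$ are names if $C_i$ is an axiom, and neither is a name otherwise. Consecutive values share such an argument. So either all the $C_i$ are axioms or none is.

In the first case they form the whole token in order, and its word is $w$. In the second case success depends only on equalities between contexts, and not on the token.

Hence every $w\in W$ is revealed. For $w\notin W$, Lemma 5.3 applies to $T_w$ and $T_{0^m}$, the case of $\mathsf{sel}$ being immediate. ∎

**Processes.** Internal choice $+$, the choice of a bit, and circuit evaluation have polynomial-size encodings that preserve bisimilarity [CKR24, Section 5.5].

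Let $\mathsf{Emit}(w^1,\dots,w^h)$ output the tokens of these words on a public channel $c$, with disjoint names. By Lemma 5.2, applied to one token at a time, its frame is equivalent to the all-blank one if none of the words is revealed. The converse holds by restricting the frames.

The process $X_G$ silently chooses $i$ and runs $\mathsf{Emit}(10i,11i)$. The process $Y_G$ emits two blanks.

A public value $x$ determines a valuation $V_x$: the variable $v_i$ is true iff applying $\mathsf{sel}$ to $x$ along the bits of $i$ succeeds and returns $1$. Every valuation arises from a complete binary tree.

The process $X_A(x)$ silently chooses a clause and evaluates its $v$-literals under $V_x$, using at most three lookups. If one of them is true, it stops. Otherwise it emits three words: the code of each $u$-literal of the clause, and a blank for each $v$-literal. The process $Y_A$ emits three blanks.

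The goal and the assumption are

$$G:\ \ X_G+Y_G\ \bowtie\ X_G,\qquad\qquad A:\ \ c(x).(X_A(x)+Y_A)\ \bowtie\ c(x).X_A(x).$$

**Correctness.** Consider either pair $(X,Y)$, with $x$ fixed in the second, and any set of flaws.

Suppose that $X$ can silently reach an emission of unrevealed words. That state is bisimilar to $Y$, so $X+Y$ is bisimilar to $X$: the choice of $Y$ is answered by this silent run. If $X$ has no such run, the complete trace of $Y$ is unmatched, and even trace inclusion fails. For every $E$ we therefore have:

1. $E$ breaks $G$ iff, for each $i$, it reveals at least one literal on $u_i$;
2. $E$ breaks $A$ iff, for some $V$, each clause has a $v$-literal true under $V$ or a revealed $u$-literal.

Suppose that $\varphi(U,\cdot)$ is unsatisfiable, and let $W$ code the literals true under $U$. Then $E_W$ has depth 1, breaks $G$, and does not break $A$.

Conversely, suppose that some $E$ breaks $G$ and not $A$. By 1, there is a valuation $U$ all of whose true literals are revealed. By 2, $\varphi(U,\cdot)$ is unsatisfiable. With Corollary 4.3 and Section 5.2, this proves Theorem 2.6. ∎

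**Remark 5.5 (size of obstructions).** For the set $W$ above, no proper subset of $E_W$ breaks $G$. By Lemma 4.1, obstructions with exponentially many flaws are therefore unavoidable.

### 5.5 Undecidability at unbounded depth

Entailment is in $\Pi^0_1$, since sets of flaws can be enumerated and checked. We reduce Post's correspondence problem to its complement. The assumptions will force any counterexample to spell out a solution in the left side of a rule.

**Term algebra.** The constructors are pairs and a commitment $\mathsf{com}$, whose format can be recognised:

$$\mathsf{fst}(\langle x,y\rangle)\to x,\qquad\mathsf{snd}(\langle x,y\rangle)\to y,\qquad\mathsf{iscom}(\mathsf{com}(x,y))\to\mathsf{ok}.$$

Let $(a_i,b_i)_{i\le h}$ be pairs of nonempty binary words. For a word $w=w_1\cdots w_j$, write $w\cdot t=\langle w_1,\langle\dots\langle w_j,t\rangle\dots\rangle\rangle$. Define a relation on values by

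$$\langle t,t'\rangle\ \leadsto\ \langle a_i\cdot t,\ b_i\cdot t'\rangle\qquad(i\le h).$$

Let $\bot$ be a further constant and $s_0=\langle\bot,\bot\rangle$. A value is *final* if it is $\langle t,t\rangle$ with $t\ne\bot$. The instance has a solution iff $s_0\leadsto^*s$ for some final $s$.

A value is *consistent* if it is $\langle s,t\rangle$ with $s$ final, or if it has the form

$$\langle s,\ \mathsf{com}(\langle s',t'\rangle,w)\rangle\quad\text{with }s\leadsto s'.$$

*Valid* values are defined inductively by the same two cases, with $\langle s',t'\rangle$ required to be valid in the second. Thus some $\langle s_0,t\rangle$ is valid only if the instance has a solution.

Let $\mathit{bad}(x,y,z)$ be the disjunction of the following conditions:

- $x$ is not a pair;
- $x=\langle s,t\rangle$, where $s$ is not final and $\mathsf{iscom}(t)$ fails;
- $x=\langle s,\mathsf{com}(y,z)\rangle$, where $s$ is not final and $y$ is not of the form $\langle s',t'\rangle$ with $s\leadsto s'$.

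This is a Boolean combination of equations, so nested conditionals can evaluate it. A public value $x$ is inconsistent iff $\mathit{bad}(x,y,z)$ holds for some public $y,z$.

**Processes.** Each query compares two processes that differ only in their single output. All communication is on a public channel, and $k,k'$ are names.

| Query | Inputs | Condition for output | Left output | Right output |
|---|---|---|---|---|
| $A_1$ | $x,y,z$ | none | $\mathsf{com}(\langle x,\mathsf{com}(y,z)\rangle,k)$ | $\mathsf{com}(\langle x,\mathsf{com}(y,k')\rangle,k)$ |
| $A_2$ | $x,y,z$ | $\mathit{bad}(x,y,z)$ | $\mathsf{com}(x,k)$ | $\mathsf{com}(\bot,k)$ |
| $G$ | $x$ | none | $\mathsf{com}(\langle s_0,x\rangle,k)$ | $\mathsf{com}(\bot,k)$ |

The inputs precede the output, so they range over public values. For each of the five relations, such a query holds iff the two outputs are statically equivalent for all public inputs that meet the condition.

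**Proposition 5.6 (correctness of the reduction).** $\{A_1,A_2\}\models G$ iff the instance has no solution.

*Proof.*

▷ *Case 1: there is no solution.* Let $E$ break neither assumption. We show by induction on size that $\mathsf{com}(t,k)\sim\mathsf{com}(\bot,k)$ for each public value $t$ that is not valid. This gives $G$.

If $t$ is inconsistent, use $A_2$. Otherwise $t=\langle s,\mathsf{com}(t',w)\rangle$, where $s$ is not final and $t'$ is not valid. Then

$$\begin{aligned}
\mathsf{com}(\langle s,\mathsf{com}(t',w)\rangle,k)
&\sim\mathsf{com}(\langle s,\mathsf{com}(t',k')\rangle,k)&&\text{by }A_1\\
&\sim\mathsf{com}(\langle s,\mathsf{com}(\bot,k')\rangle,k)&&\text{by induction and Lemma 5.2}\\
&\sim\mathsf{com}(\langle s,\mathsf{com}(\bot,\bot)\rangle,k)&&\text{by }A_1\\
&\sim\mathsf{com}(\bot,k)&&\text{by }A_2.
\end{aligned}$$

The second step uses the induction hypothesis with $k$ renamed to $k'$. The last step uses that $\langle s,\mathsf{com}(\bot,\bot)\rangle$ is inconsistent.

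▷ *Case 2: $s_0\leadsto\dots\leadsto s_L$ with $s_L$ final.* With distinct variables $z,y_0,\dots,y_L$, put

$$p_L=\langle s_L,z\rangle,\qquad p_i=\langle s_i,\mathsf{com}(p_{i+1},y_{i+1})\rangle\quad(i<L).$$

Consider the single left-linear flaw $g(\mathsf{com}(p_0,y_0))\to\mathsf{ok}$. It breaks $G$: if the attacker sends a public instance of the second component of $p_0$, then $g$ succeeds on the left output only.

Let $t,t'$ be the two outputs of $A_1$ or $A_2$ on some admissible inputs. We claim that, for each $i$, the value $t$ matches $\mathsf{com}(p_i,y_i)$ iff $t'$ does.

- For $A_1$, the two values differ only at a position where this linear pattern has the variable $y_{i+1}$, or below the variable $z$ if $i=L$.
- For $A_2$, neither matches, because every instance of $p_i$ is consistent.

These are the only subterms of the pattern of $g$ that are headed by $\mathsf{com}$. Hence $t$ and $t'$ match the same subterms of this pattern. By linearity and induction on a context $C$, so do $C[t]$ and $C[t']$.

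The hypothesis of Lemma 5.3 therefore holds for $g$, and it is immediate for $\mathsf{fst}$, $\mathsf{snd}$ and $\mathsf{iscom}$. Both frames are sealed, so $t\sim t'$. The flaw breaks neither assumption. ∎

Together with Corollary 4.3, this proves Theorem 2.7. In particular, no computable function of the input bounds the depth needed for a counterexample.

## 6 Conclusion and future work

For bounded processes, a privacy property can be checked at once against all sets of flaws of a given depth that respect stated assumptions. At fixed depth the cost is one NP oracle above that of equivalence itself. The depth bound cannot be removed, even though each individual theory has a decidable equivalence problem.

Our flaws test or extract subterms, so they do not express weaknesses such as malleability. Each also has a destructor of its own. Both lower bounds survive if several added rules may share a destructor, since the directions that quantify over all extensions hold in every theory. Our decidability proof does not cover that case, and we leave it open.

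Two further questions concern practical use. The assumptions of Section 5.5 are artificial, and for standard games the depth of a counterexample may well be computably bounded. Finally, our procedure enumerates candidate obstructions and has not been implemented. Reading them off the partition tree of [CKR24] could give a more realistic algorithm.
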